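\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Test}{\operatorname{Test}}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}
\title{Adaptive Distance Estimation with Near-Optimal Memory via Event-Triggered Copies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distance sketches replace each of $n$ points in $\R^d$ by about $\varepsilon^{-2}$ numbers, from which its distance to a query can be recovered within a factor $1\pm\varepsilon$. This guarantee is lost when queries depend on earlier answers. Known remedies multiply the memory by $d$ or by $\sqrt Q$, where $Q$ is the number of queries, or else spend time $nd$ on each query, as exact computation does. This leaves a basic question open: \emph{must a fast distance estimator pay for adaptivity with memory?} We show that it need not. For every fixed $0<p\le2$, we give a data structure, ADE-RS, that answers $Q$ adaptive $\ell_p$ distance queries and stores $\tO(\varepsilon^{-2})$ bits per point, with only polylogarithmic dependence on $d$ and $Q$. This is optimal up to logarithmic factors, even for nonadaptive queries. The amortized query time is $\tO((n+d)/\varepsilon^2)$ for all $p\ge1/2$, and $\tO(n/\varepsilon^2+d/\varepsilon)$ for $p=2$. The structure keeps a short chain of approximate copies of each point. The copies are learned from the queries through event-triggered updates and are stored only on private samples of coordinates. The guarantees hold against computationally unbounded users.
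\end{abstract}

\section{Introduction}
Nearest-neighbor classification, kernel regression, and similarity search all compare a query with a large collection of stored vectors. In high dimension, the collection is expensive both to store and to scan. Random projections reduce the two costs together. The Johnson--Lindenstrauss transform~\cite{jl} and its $p$-stable analogues~\cite{indyk} keep $\tO(\varepsilon^{-2})$ numbers per point and estimate all $n$ distances in time $\tO((n+d)/\varepsilon^2)$.

These guarantees require the query to be independent of the projection. Independence fails when the estimator runs inside an iterative algorithm, or when a user probes a deployed model. The failure can be exploited: polynomially many adaptive queries suffice to break a low-dimensional linear sketch of the Euclidean norm~\cite{hw,cn20}.

Cherapanamjeri and Nelson~\cite{cn20} introduced \emph{adaptive distance estimation} to address this problem. Their structure retains the fast query time, but stores each point under $\tO(d)$ independent projections and is therefore larger than the data. If the number of queries is at most $Q$, differential privacy reduces the overhead to $\tO(\sqrt Q)$~\cite{cswzzz}. That structure stops compressing the data once $Q$ exceeds $\varepsilon^4d^2$.

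Robust streaming offers a different compromise. Gribelyuk \emph{et al.}~\cite{glwyz} recently showed that the Euclidean norm of an adaptively updated vector can be tracked in polylogarithmic space. Running one instance per stored point gives small memory. However, every query must then be fed, coordinate by coordinate, to all $n$ instances, which is no faster than computing the distances exactly.

To our knowledge, no existing method is at once adaptive, fast, and small. We therefore ask: \textbf{\emph{must a fast distance estimator pay for adaptivity with memory?}} We prove that a polylogarithmic overhead is enough.

Our structure, ADE-RS (adaptive distance estimation with refreshed samples), stores a point on a private sample of coordinates. This sample cannot be redrawn, because the point is discarded after insertion. It is therefore used only to correct an approximate copy of the point, and it stays silent unless the copy is wrong on the current query. Each correction moves the copy closer to the point, so corrections are rare. The copy is too large to store and is itself kept on a private sample. But the copy is built from queries, so it \emph{can} be restarted on a fresh sample. A chain of $\log_2Q$ such copies lasts for $Q$ queries.

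\subsection{Related Work}
For Euclidean distances, randomized Hadamard transforms reduce the preprocessing time of~\cite{cn20} but still use $\tO(d/\varepsilon^2)$ words per point~\cite{cn22}. The $\sqrt Q$ bound of~\cite{cswzzz} builds on the use of privacy for robust streaming~\cite{hkmms}, and attacks with quadratically many queries are known for standard sketches~\cite{cnss}. Those attacks concern a fixed linear sketch of the query. They do not apply to ADE-RS, which keeps reading new coordinates. Memory bounds for nonadaptive queries are studied in~\cite{iw}. Table~\ref{tab:lit} compares the guarantees.

The closest technique is that of~\cite{glwyz}, where a rarely exposed sketch corrects a learner and the learners are arranged recursively over blocks of the stream. Our chain adapts this idea. We replace linear sketches by coordinate samples of a single shared encoding, which is what makes queries fast. We also use a clipped joint update, under which no gap in the chain can grow. Learning from corrected queries goes back to~\cite{hr}, clipped updates appear in~\cite{ttv}, and the restart schedule is the binary counter of~\cite{bs}.

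Each sample acts as a reusable holdout~\cite{dfhprr}. The classical analysis supports $B$ corrections at accuracy $\tau$ with $\tO(\sqrt B/\tau^2)$ samples~\cite{dfhprr,bnsssu}, and this rate cannot be improved by mechanisms whose empirical means continue to generalize~\cite{nsssu}. It would give $\varepsilon^{-3}$ memory per point here. The rate $\tO(\sqrt B/\tau+1/\tau^2)$ for $B$ adaptive statistical queries is the subject of recent work~\cite{gllmwyz}. Our Theorem~\ref{thm:monitor} is a bound of that form, and we claim no priority for its sample size. We prove it in full because we also need sparse reports and bounds on memory and time.

\begin{table}[t]
\centering
\caption{Distance estimation, omitting logarithmic factors}
\label{tab:lit}
\setlength{\tabcolsep}{3pt}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Method}&$p$&\textbf{Adaptive}&\textbf{Memory/point}&\textbf{Query time}\\\hline
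Exact&any&\checkmark&$d$&$nd$\\\hline
\cite{jl,indyk}&$(0,2]$&&$1/\varepsilon^2$&$(n+d)/\varepsilon^2$\\\hline
\cite{cn20}&$(0,2]$&\checkmark&$d/\varepsilon^2$&$(n+d)/\varepsilon^2$\\\hline
\cite{cswzzz}&$2$&\checkmark&$\sqrt Q/\varepsilon^2$&$(n+d)/\varepsilon^2$\\\hline
\cite{glwyz}, per point&$2$&\checkmark&$\mathrm{poly}(1/\varepsilon)$&$\ge nd$\\\hline
\textbf{Proposed}&$2$&\checkmark&$1/\varepsilon^2$&$n/\varepsilon^2+d/\varepsilon$\\
&$[\frac12,2)$&\checkmark&$1/\varepsilon^2$&$(n+d)/\varepsilon^2$\\
&$(0,\frac12)$&\checkmark&$1/\varepsilon^2$&$n/\varepsilon^2+d/\varepsilon^3$\\\hline
\end{tabular}
\end{table}

\subsection{Contributions and Organization}
Our results are the following.
\begin{itemize}
\item \textbf{Near-optimal memory:} We solve adaptive $\ell_p$ distance estimation with $\tO(\varepsilon^{-2})$ bits per point for every $0<p\le2$. This replaces the factors $d$ and $\sqrt Q$ of earlier fast structures by a polylogarithm and matches the nonadaptive lower bound.
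\item \textbf{Fast queries and insertions:} A query is encoded once, in time nearly linear in $d$. Each distance then costs $\tO(\varepsilon^{-2})$ amortized time. Insertions have the same cost and may also be adaptive.
\item \textbf{A robust sampling primitive:} We estimate the correlation of a discarded bounded vector with adaptive bounded queries while reading only $\tO(\varepsilon^{-2})$ coordinates of each query. This also gives adaptive inner-product estimation.
\end{itemize}
Section~\ref{sec:model} states the problem and Section~\ref{sec:alg} describes ADE-RS. Section~\ref{sec:gen} gives the generalization guarantee for the samples, and Section~\ref{sec:acc} derives the main result. Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{System Model and Problem Formulation}\label{sec:model}
Fix $p\in(0,2]$ and $\varepsilon,\delta\in(0,1/2)$. The data structure receives up to $n$ insertions and up to $Q\ge2$ queries, in any order. An insertion presents a point $x_i$ once, after which the point is no longer available. A query presents a vector $q$. The structure must then return, for every inserted point, a number $\widehat D_i$ with
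\begin{equation}\label{eq:goal}
(1-\varepsilon)\|x_i-q\|_p\le\widehat D_i\le(1+\varepsilon)\|x_i-q\|_p.
\end{equation}
We require that, with probability at least $1-\delta$, all answers to all queries satisfy~\eqref{eq:goal}. The structure may change its state while answering.

\subsection{Assumptions}
\begin{assumption}[Bounded Precision]\label{as:grid}
Points and queries lie in $\{-\Delta,\dots,\Delta\}^d$ for a known integer $\Delta\ge1$.
\end{assumption}
\begin{assumption}[Adaptive User]\label{as:user}
Each insertion and query is an arbitrary, possibly randomized, function of all earlier inputs and answers. The user knows the algorithm and has unlimited computation. It does not observe the structure's memory, coins, or running time.
\end{assumption}
\begin{assumption}[Cost Model]\label{as:cost}
Arithmetic, elementary functions, and uniform random draws take unit time.
\end{assumption}
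The notation $\tO(\cdot)$ hides fixed powers of $\log(ndQ\Delta/(\varepsilon\delta))$ and constants depending on $p$. Everything retained about the points and past queries is counted in \emph{bits}, so real arithmetic cannot be used to hide data. For a function $f$ on a finite set $\Omega$, we write $\mu(f)=|\Omega|^{-1}\sum_\omega f(\omega)$. Projection onto an interval $I$ is denoted by $\clip_I$, and operations on functions are pointwise. Powers of two may have negative exponents.

\section{ADE-RS Algorithm}\label{sec:alg}
ADE-RS has three parts. A shared \emph{encoding} turns a distance into a correlation $\mu(XY)$ of two bounded functions. A \emph{tracker} estimates this correlation through a chain of copies of $X$. A \emph{monitor} compares two adjacent copies on a private sample.

\noindent\textbf{Shared encoding.}
Let $\varepsilon_0=p\varepsilon/8$ and $\eta=\varepsilon_0/160$. Two maps are drawn once, independently of the data. The first, $\Psi$, takes values in $\R^{d'}$ and converts $\ell_p$ distances to Euclidean ones (Lemma~\ref{lem:snow}). For $p=2$ it is the identity. The second is a linear map $U:\R^{d'}\to\R^D$ that spreads almost all of the energy of any unit vector over coordinates of size at most $K=\tO(1)$ (Lemma~\ref{lem:flat}).

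Let $R_{\max}$ be the least power of two that is at least $3\Delta\sqrt d$. The \emph{scales} are $R_{\max},R_{\max}/2,\dots,1/2$. For a point $x$, a query $q$, and a scale $R$, put
\[
\xi=\frac{U\Psi(x)}{KR},\qquad\chi=\frac{U\Psi(q)}{KR}.
\]
Let $\{\xi_i\}=\xi_i-\lfloor\xi_i\rfloor$. For $a\in\{0,1,2,3\}$, let $\chi_{i,a}$ be the number in $[-2,2)$ congruent to $\chi_i-a$ modulo $4$. On $\Omega=[D]\times\{0,1,2,3\}\times[3]$, define
\begin{align}
X_R(i,a,\cdot)&=\mathbf 1\big[\lfloor\xi_i\rfloor\equiv a\ (\mathrm{mod}\ 4)\big]\,\big(1,\{\xi_i\},\{\xi_i\}^2\big),\label{eq:X}\\
Y_R(i,a,\cdot)&=\tfrac14\big(\chi_{i,a}^2,\,-2\chi_{i,a},\,1\big).\label{eq:Y}
\end{align}
The function $X_R$ depends only on the point and takes values in $[0,1]$. The function $Y_R$ depends only on the query and takes values in $[-1,1]$.

\noindent\textbf{Insertions and queries.}
To insert $x$, the structure creates an independent tracker for $X_R$ at every scale, with accuracy $\alpha=\eta/(48K^2)$. To answer $q$, it computes $U\Psi(q)$ once. For each point, it then visits the scales in decreasing order. At scale $R$ it submits $Y_R$ to the tracker and multiplies the output by $48K^2R^2$ to obtain $V_R$. It returns $V_R^{1/p}$ at the first scale with $V_R\ge R^2/8$, and returns $0$ if there is no such scale.

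\noindent\textbf{Tracker.}
A tracker has an accuracy $\alpha$ and a failure probability $\delta'$, which we set to $\delta/3$ divided by the maximum number of trackers. Let $L=\lceil\log_2Q\rceil$, let $\tau$ be the largest power of two not exceeding $\alpha/(6L)$, and let $\beta=\delta'/(2Q)$. The values of $X$ and of every query $Y$ are first rounded to the nearest multiple of $\tau$.

Algorithm~\ref{alg:tracker} defines copies $Z_0=X,Z_1,\dots,Z_L:\Omega\to[0,1]$. Monitor $\mathcal M_j$ reports the disagreement between $Z_j$ and $Z_{j+1}$ on the current query, or reports zero if the disagreement is small. A nonzero report triggers an update of \emph{all} later copies.

\begin{algorithm}[t]
\caption{Tracker for $X:\Omega\to[0,1]$}\label{alg:tracker}
\begin{algorithmic}[1]
\State Set $Z_0=X$ and create monitor $\mathcal M_0$.
\For{query number $t=0,1,\dots,Q-1$}
\For{each $j\in[L]$ such that $2^{L-j}$ divides $t$}
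\State Reset $Z_j\gets0$.
\State If $j<L$, replace $\mathcal M_j$ by a fresh monitor.
\EndFor
\State Receive $Y:\Omega\to[-1,1]$.
\For{$j=0,\dots,L-1$}
\State Submit $f_j=(Z_j-Z_{j+1})Y$ to $\mathcal M_j$; receive $c_j$.
\EndFor
\State Output $c_0+\dots+c_{L-1}$.
\For{$j=L-1,L-2,\dots,0$}\Comment{update step $j$}
\State $Z_i\gets\clip_{[0,1]}(Z_i+c_jY)$ for all $i>j$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The copies are never stored in full. With $\mathcal M_j$ we keep only the values of $Z_j$ and $Z_{j+1}$ at its sample points. For $j=0$, the values of $Z_0$ are read at insertion. For $j\ge1$, both copies are zero when $\mathcal M_j$ is created, since $2^{L-j}\mid t$ implies $2^{L-j-1}\mid t$. All later updates are pointwise. The stored values can therefore be maintained exactly, and they determine $f_j$ on the sample.

\noindent\textbf{Monitor.}
A monitor with parameters $(\tau,\beta)$ receives at most $Q$ functions $f:\Omega\to[-1,1]$. It \emph{retires} after $\tau^{-2}$ nonzero reports. Define
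\[
M=\tau^{-2}\log_2\frac8\tau,\quad H=\lceil\log_2M\rceil+2,\quad N=2H(Q+M).
\]
Let $\theta$ be the largest power of two not exceeding $\tau/(6H)$, and put
\begin{equation}\label{eq:m}
\Lambda=\ln\frac{18\cdot4^HN}{\theta^2\beta},\quad
m=\left\lceil336\Lambda^2\Big(\frac{2^{H/2}}\theta+\frac{\sqrt H}{\theta^2}\Big)\right\rceil.
\end{equation}
The monitor has $H$ layers. Layer $\ell$ holds a list $S_\ell$ of $m$ independent uniform points of $\Omega$. It also has a function $h_\ell:\Omega\to\R$, which is stored only on $S_\ell$. Its estimate of $\mu(f)$ is the reweighted mean
\begin{equation}\label{eq:e}
e_\ell(f)=\frac1m\sum_{\omega\in S_\ell}\big(1-\clip_{[-1,1]}h_\ell(\omega)\big)f(\omega).
\end{equation}
The estimates are used only through the randomized comparison $\Test(u)$, which \emph{fires} with probability $1/(1+e^{-\Lambda u/\theta})$.

Algorithm~\ref{alg:monitor} first adjusts the weights until adjacent layers agree, and then reports from the first layer. We call a test between layers $\ell$ and $\ell+1$ a test on \emph{link} $\ell$. The other tests are \emph{output tests}. The counter $M_\ell$ records the firings on link $\ell$, the counter $M_0$ records the firings of output tests, and
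\[
W=\sum_{\ell=1}^{H-1}2^\ell M_\ell.
\]
If any monitor aborts or retires, ADE-RS halts, and we count this as a failure.

\begin{algorithm}[t]
\caption{Monitor: processing one input $f$}\label{alg:monitor}
\begin{algorithmic}[1]
\Statex At creation, all $h_\ell$ and all counters are zero.
\Repeat
\State Sweep over $(\ell,s)\in[H-1]\times\{\pm1\}$, running $\Test\big(s(e_\ell(f)-e_{\ell+1}(f))-2\theta\big)$; stop at the first firing.
\If{the test for $(\ell,s)$ fired}
\State $h_\ell\gets h_\ell+\theta sf$, \ $h_{\ell+1}\gets h_{\ell+1}-\theta sf/2$.
\State Increment $M_\ell$. If $W>M_0$, \textbf{abort}.
\EndIf
\Until{a sweep ends with no firing}
\State Run $\Test(e_1(f)-3\tau)$ and $\Test(-e_1(f)-3\tau)$.
\If{neither fires}
\State $c\gets0$.
\Else
\State $I\gets[-1,1]$.
\While{$I$ is longer than $\tau$}
\State Let $a$ be the midpoint of $I$. Keep the upper half if $\Test(e_1(f)-a)$ fires, and the lower half otherwise.
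\EndWhile
\State $c\gets$ the midpoint of $I$, which is nonzero.
\EndIf
\State Add the number of fired output tests to $M_0$. Report $c$.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Memory and time accounting.}
Since $2^H<8M$, we have $Hm=\tO(\tau^{-2})$. For each sample point we store its index and the values of $Z_j$, $Z_{j+1}$, and $h_\ell$. Reports are multiples of $\tau/2$. Hence the copies take values in $(\tau^2/2)\mathbb Z$, and the $h_\ell$ take values in $(\theta\tau^3/4)\mathbb Z$.

Output tests fire only on inputs that receive a nonzero report, and at most $\log_2(8/\tau)$ fire on each such input. After $t$ inputs, therefore,
\[
M_0\le\min\{M,\ t\log_2(8/\tau)\}.
\]
Each link firing adds at least $2$ to $W$, so the abort rule allows at most $M_0/2+1\le M$ link firings. This has three consequences, which hold on every execution.
\begin{itemize}
\item We have $|h_\ell|\le M$, so every stored number has $\tO(1)$ bits.
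\item There are at most $Q+M$ sweeps and $2Q+M$ output tests, and hence at most $N$ tests.
\item A sweep costs $\mathcal O(Hm)$, so the first $t$ inputs take time $\tO(t\tau^{-2})$.
\end{itemize}
A tracker has $L$ monitors at a time and creates at most $L$ per query. It thus uses $\tO(\alpha^{-2})$ bits and answers its first $t$ queries in time $\tO(t\alpha^{-2})$, given unit-time access to the values of $Y$.

\section{Generalization Guarantee for the Monitors}\label{sec:gen}
The inputs of a monitor depend on its earlier reports, and hence on its samples. We call a source of inputs an \emph{analyst} if it depends on the monitor's samples and coins only through the reports.

\begin{theorem}[Accuracy of Triggered Reports]\label{thm:monitor}
Let $\tau\le1/2$ be a power of two and let $\beta\in(0,1)$. For every analyst, with probability at least $1-\beta$, the monitor does not abort and each report $c$ on an input $f$ satisfies one of the following:
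\begin{align}
&c=0\quad\text{and}\quad|\mu(f)|\le4\tau,\label{eq:silent}\\
&c\ne0,\quad|\mu(f)|\ge2\tau,\quad\text{and}\quad|c-\mu(f)|\le\tau.\label{eq:loud}
\end{align}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:monitor}.\end{IEEEproof}

The first layer may be overfitted by much more than $\tau$. The proof uses a potential that measures the overfitting revealed so far, with weight $2^\ell$ on layer $\ell$. Because the two steps on a link have sizes $\theta$ and $\theta/2$, the unknown value $\mu(f)$ cancels from the change in potential. A stability argument bounds the potential and forces $W\le M_0$. The last link then never fires, so the last layer remains accurate.

\section{Accuracy and Complexity Analysis}\label{sec:acc}
We first show that the encoding is accurate for all inputs simultaneously, so that sharing it between points is safe. We then bound the number of nonzero reports in a tracker and combine the two results.

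\subsection{Regularity of the Shared Encoding}
The first lemma discretizes the classical Fourier representation of $|t|^p$~\cite{vns}, in the manner of random features~\cite{rr}. Related embeddings appear in~\cite{tal}. The second derives an uncertainty principle from a restricted isometry bound, as in~\cite{lv}.

\begin{lemma}[Reduction to Euclidean Distance]\label{lem:snow}
Let $0<p<2$ and $\nu=\min\{p,1\}$. There is a random map $\Psi$ into $\R^{d'}$, with $d'=\tO(d\varepsilon_0^{-2/(1+2\nu)})$, that can be stored and evaluated at cost $\mathcal O(d')$. With probability at least $1-\delta/3$, all $x,q\in\{-\Delta,\dots,\Delta\}^d$ satisfy
\[
\big|\|\Psi(x)-\Psi(q)\|_2^2-\|x-q\|_p^p\big|\le\varepsilon_0\|x-q\|_p^p.
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:snow}.\end{IEEEproof}

\begin{lemma}[Uniform Flattening]\label{lem:flat}
There are $K=\tO(1)$, $D=\tO(d'/\eta)$, and a random linear map $U:\R^{d'}\to\R^D$, described by $d'$ indices and computable in time $\mathcal O(D\log D)$, with the following property. With probability at least $1-\delta/3$, every $v\in\R^{d'}$ satisfies $\|Uv\|_2^2=D\|v\|_2^2$ and
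\begin{equation}\label{eq:flat}
\frac1D\sum_{i:\,|(Uv)_i|>K\|v\|_2}(Uv)_i^2\le\eta\|v\|_2^2.
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:flat}.\end{IEEEproof}

\begin{lemma}[Distance as a Bounded Correlation]\label{lem:corr}
Suppose the conclusion of Lemma~\ref{lem:flat} holds, and let $v=\Psi(x)-\Psi(q)$. If $\|v\|_2\le R$, then
\[
\big|48K^2R^2\mu(X_RY_R)-\|v\|_2^2\big|\le9\eta R^2.
\]
\end{lemma}
\begin{IEEEproof}
For each $i$, take $a\equiv\lfloor\xi_i\rfloor$ modulo $4$ and let $g_i=(\chi_{i,a}-\{\xi_i\})^2\in[0,9]$. By~\eqref{eq:X}, \eqref{eq:Y}, and $|\Omega|=12D$, we have $48\mu(X_RY_R)=D^{-1}\sum_ig_i$. Also $\|v\|_2^2=K^2R^2D^{-1}\sum_i(\chi_i-\xi_i)^2$.

If $|\chi_i-\xi_i|\le1$, then $\chi_i-\lfloor\xi_i\rfloor$ lies in $[-1,2)$ and so equals $\chi_{i,a}$. In this case $g_i=(\chi_i-\xi_i)^2$. Otherwise,
\[
|g_i-(\chi_i-\xi_i)^2|\le9(\chi_i-\xi_i)^2,
\]
and $|(Uv)_i|>KR\ge K\|v\|_2$. Summing over these coordinates and applying~\eqref{eq:flat} proves the claim.
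\end{IEEEproof}

\subsection{Technical Lemmas for the Tracker}
Define the gap between adjacent copies by
\[
G_j=\mu\big((Z_j-Z_{j+1})^2\big)\in[0,1].
\]
The target $Z_j$ moves while $Z_{j+1}$ is learning it. The joint update ensures that this motion loses no progress.

\begin{lemma}[One-Step Gap Descent]\label{lem:descent}
For every $j$, the update loop of Algorithm~\ref{alg:tracker} changes $G_j$ to a value $G_j^+$ with
\begin{equation}\label{eq:descent}
G_j^+\le G_j-\mu(f_j)^2+(c_j-\mu(f_j))^2.
\end{equation}
In particular, $G_j^+\le G_j$ if $c_j=0$, and $G_j^+\le G_j-3\tau^2$ if $c_j$ satisfies~\eqref{eq:loud}.
\end{lemma}
\begin{IEEEproof}
The steps with index greater than $j$ come first and change neither $Z_j$ nor $Z_{j+1}$. Step $j$ leaves $Z_j$ fixed. Since $Z_j$ takes values in $[0,1]$, clipping can only bring $Z_{j+1}+c_jY$ closer to it. The gap after step $j$ is therefore at most
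\[
\mu\big((Z_j-Z_{j+1}-c_jY)^2\big)\le G_j-2c_j\mu(f_j)+c_j^2,
\]
which equals the right side of~\eqref{eq:descent}. At each $\omega$, every remaining step applies the same $1$-Lipschitz map to $Z_j(\omega)$ and $Z_{j+1}(\omega)$, so it cannot increase the gap.
\end{IEEEproof}

\begin{lemma}[Accuracy of the Tracker]\label{lem:tracker}
Suppose $X$ is chosen independently of the tracker's randomness, and the queries depend on that randomness only through the tracker's outputs. With probability at least $1-\delta'$, no monitor aborts or retires, and every output is within $\alpha$ of $\mu(XY)$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:tracker}.\end{IEEEproof}

\subsection{Memory and Query Time}
The cost of the shared encoding is governed by the exponent
\[
\kappa_p=\begin{cases}1,&p=2,\\5/3,&1\le p<2,\\(3+2p)/(1+2p),&0<p<1.\end{cases}
\]
Thus $\kappa_p\le2$ for $p\ge1/2$, and $\kappa_p<3$ for all $p$.

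\begin{theorem}[Guarantee for ADE-RS]\label{thm:main}
Let $p\in(0,2]$ and suppose Assumptions~\ref{as:grid}--\ref{as:cost} hold. With probability at least $1-\delta$, ADE-RS answers all queries and every answer satisfies~\eqref{eq:goal}. On every execution:
\begin{enumerate}
\item It stores $\tO(\varepsilon^{-2})$ bits per point, plus $\tO(d\varepsilon^{-\kappa_p})$ words for the shared encoding and temporary workspace.
\item An insertion takes time $\tO(\varepsilon^{-2}+d\varepsilon^{-\kappa_p})$.
\item For every $t\le Q$, the first $t$ queries take total time
\[
t\cdot\tO\big(n\varepsilon^{-2}+d\varepsilon^{-\kappa_p}\big).
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:main}.\end{IEEEproof}

Different points share only the encoding. A point can thus be deleted by discarding its trackers. Likewise, if a query asks for only $n'$ of the distances, $n'$ replaces $n$ in its amortized cost.

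\begin{corollary}[Adaptive Inner Products]\label{cor:ip}
Within the memory and time bounds of Theorem~\ref{thm:main} for $p=2$, one can estimate every $\langle x_i,q\rangle$ to additive error $\varepsilon\|x_i\|_2\|q\|_2$ for $Q$ adaptive queries, with probability at least $1-\delta$.
\end{corollary}

The memory per point cannot be improved beyond logarithmic factors when $d,Q\ge\varepsilon^{-2}$. Lower bounds of this kind are known~\cite{iw}. We include a short proof for all $p$, using the Hadamard reconstruction argument of~\cite{dy}.

\begin{proposition}[Nonadaptive Lower Bound]\label{prop:lower}
Let $k$ be a power of two with $1\le k\le\min\{d,Q,1/(360\varepsilon^2)\}$. Any structure that satisfies~\eqref{eq:goal} on $Q$ nonadaptive queries with probability at least $2/3$ must retain at least $nk/2-1$ bits about the points.
\end{proposition}
Both statements are proved in Appendix~\ref{app:rest}.

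\section{Conclusion}\label{sec:concl}
We showed that adaptive $\ell_p$ distance estimation needs no more memory per point than nonadaptive estimation, up to logarithmic factors. For $p\ge1/2$, this is achieved within the query time of the classical sketches. The result has some limitations. Unlike~\cite{cn20}, ADE-RS needs private, writable memory and an advance bound on $Q$. Its logarithmic factors are not optimized and include $\log^5Q$. Its query time is amortized, and our bound for a single query is $\tO(\varepsilon^{-4})$ per point. Finally, for $p<1/2$ the encoding costs more than $d/\varepsilon^2$.

\appendices
\section{Proof of Theorem~\ref{thm:monitor}}\label{app:monitor}
Condition on the analyst's own randomness, so that the analyst is deterministic. The \emph{transcript} $\pi$ is the sequence of all test outcomes, a binary string of length at most $N$. Each prefix determines the inputs so far, the counters, the functions $h_\ell$ on all of $\Omega$, and which test comes next. For fixed samples $S=(S_1,\dots,S_H)$, let $P_S$ be the law of $\pi$. Every complete transcript has positive probability under every $P_S$.

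Let $F_\ell(\pi)$ be the number of fired tests that involve $e_\ell$. Thus $F_\ell=M_{\ell-1}+M_\ell$, with $M_H=0$. Put
\[
\gamma=\frac{4\Lambda}{m\theta},\qquad\rho_k=12\gamma\Lambda\sqrt k.
\]
By~\eqref{eq:m}, $\gamma\Lambda\le\frac1{84}\min\{2^{-H/2},\theta/\sqrt H\}$. Hence
\begin{equation}\label{eq:par}
\rho_k\le\tfrac12\ \text{ for }k\le2^{H+1},\qquad864H\gamma^2\Lambda^2\le\theta^2/8.
\end{equation}

\subsection{Stability of the Transcript}
As in sparse-vector analyses~\cite{hr,cl}, only tests that fire need to be charged.

\begin{lemma}\label{lem:stab}
Let $S$ and $S'$ differ in one point of layer $\ell$, and let $1\le k\le2^{H+1}$ be real. Then
\[
P_S\big\{\pi:F_\ell(\pi)\le k,\ P_S(\pi)>e^{\rho_k}P_{S'}(\pi)\big\}\le e^{-\Lambda}.
\]
\end{lemma}
\begin{IEEEproof}
Let $A(z)=\ln(1+e^z)$. Given a prefix, the next outcome $y\in\{0,1\}$ has probability $e^{zy-A(z)}$ under $S$, where $z$ is $\Lambda/\theta$ times the argument of the test. Under $S'$, the parameter is $z-g$ for some $g$. If the test does not involve $e_\ell$, then $g=0$. Otherwise $|g|\le\gamma$, because each summand in~\eqref{eq:e} lies in $[-2,2]$.

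Set $a=1/(6\sqrt k)$, $\lambda=a/\gamma$, and $b=4a^2$. Then $a\le1/6$, and $\lambda=2\Lambda/\rho_k\ge1$. For a test involving $e_\ell$, the log-likelihood ratio of the outcome is $J=gy-A(z)+A(z-g)$. Conditionally on the prefix,
\begin{align*}
\ln\E e^{\lambda J-by}={}&A(z+\lambda g-b)-A(z)\\
&+\lambda\big(A(z-g)-A(z)\big).
\end{align*}
For every real $u$,
\[
A(z+u)-A(z)=\ln\big(1+A'(z)(e^u-1)\big)\le A'(z)(e^u-1).
\]
Also $e^u-1\le u+u^2$ for $|u|\le1$. Therefore
\begin{align*}
\ln\E e^{\lambda J-by}&\le A'(z)\big(-b+(\lambda g-b)^2+\lambda g^2\big)\\
&\le A'(z)\,a^2\big(-4+(1+4a)^2+1\big)\le0.
\end{align*}
Tests that do not involve $e_\ell$ affect neither the likelihood ratio nor $F_\ell$. Iterating the conditional bound gives
\[
\E_{\pi\sim P_S}\exp\Big(\lambda\ln\frac{P_S(\pi)}{P_{S'}(\pi)}-bF_\ell(\pi)\Big)\le1.
\]
On the event in the lemma, the exponent exceeds $\lambda\rho_k-bk=2\Lambda-1/9\ge\Lambda$. Markov's inequality completes the proof.
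\end{IEEEproof}

\subsection{Upper Bound on the Potential}
Let $\phi$ be the Huber function: $\phi(u)=u^2/2$ for $|u|\le1$, and $\phi(u)=|u|-1/2$ otherwise. Its derivative is $\clip_{[-1,1]}$, and checking the two cases gives
\begin{equation}\label{eq:huber}
r|u|-\phi(u)\le r^2/2\qquad(u\in\R,\ 0\le r\le1).
\end{equation}
Define
\[
\Phi_\ell(h)=\frac1m\sum_{\omega\in S_\ell}\big(h(\omega)-\phi(h(\omega))\big)-\mu(h).
\]
Write $h_\ell^\pi$ for the final value of $h_\ell$. The next lemma uses the standard exchange of a sample point with a fresh point~\cite{bnsssu}.

\begin{lemma}\label{lem:transfer}
Let $1\le k\le2^{H+1}$, and let $E$ be a set of transcripts on which $F_\ell\le k$. Then, over the samples and the tests,
\[
\E\big[\mathbf 1_E\,\Phi_\ell(h_\ell^\pi)\big]\le2\rho_k^2\Pr(E)+2Me^{-\Lambda}.
\]
\end{lemma}
\begin{IEEEproof}
Fix a position in $S_\ell$ and let $\omega$ be its point. Let $S'$ be obtained by replacing $\omega$ with an independent uniform point $\omega'$. The pairs $(S,\omega')$ and $(S',\omega)$ have the same law, so
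\[
\E\big[\mathbf 1_E\,\mu(h_\ell^\pi)\big]=\E_{S,\omega'}\sum_{\pi\in E}P_{S'}(\pi)h_\ell^\pi(\omega).
\]
With $u_\pi=h_\ell^\pi(\omega)$, it follows that $\E[\mathbf 1_E(u_\pi-\phi(u_\pi)-\mu(h_\ell^\pi))]$ equals
\[
\E_{S,\omega'}\sum_{\pi\in E}\Big[\big(P_S(\pi)-P_{S'}(\pi)\big)u_\pi-P_S(\pi)\phi(u_\pi)\Big].
\]
Suppose $P_S(\pi)$ and $P_{S'}(\pi)$ are within a factor $e^{\rho_k}$ of each other. Since $\rho_k\le1/2$, they differ by at most $2\rho_kP_S(\pi)$. By~\eqref{eq:huber}, the summand is then at most $2\rho_k^2P_S(\pi)$.

Every other summand is at most $M\max\{P_S(\pi),P_{S'}(\pi)\}$, because $|u_\pi|\le M$ and $\phi\ge0$. By Lemma~\ref{lem:stab}, applied to $(S,S')$ and to $(S',S)$, these summands total at most $2Me^{-\Lambda}$. Averaging over the $m$ positions proves the lemma.
\end{IEEEproof}

\subsection{Probability of Aborting}
Call a run of $\Test(u)$ \emph{faulty} if it fires with $u\le-\theta$ or does not fire with $u\ge\theta$. Each test is faulty with conditional probability at most $e^{-\Lambda}$. Hence some test is faulty with probability at most $Ne^{-\Lambda}$.

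Since $\phi'$ is $1$-Lipschitz and $|f|\le1$, every real $a$ satisfies
\[
\Phi_\ell(h_\ell+af)\ge\Phi_\ell(h_\ell)+a\big(e_\ell(f)-\mu(f)\big)-a^2/2.
\]
Let $\Phi=\sum_{\ell=1}^H2^\ell\Phi_\ell(h_\ell)$, which is initially zero. A firing for $(\ell,s)$ increases $\Phi$ by at least
\begin{align*}
&2^\ell\Big[\theta s\big(e_\ell(f)-\mu(f)\big)-\frac{\theta^2}2\Big]\\
&\quad+2^{\ell+1}\Big[-\frac{\theta s}2\big(e_{\ell+1}(f)-\mu(f)\big)-\frac{\theta^2}8\Big]\\
&=2^\ell\Big[\theta s\big(e_\ell(f)-e_{\ell+1}(f)\big)-\frac{3\theta^2}4\Big].
\end{align*}
If the test is not faulty, then $s(e_\ell(f)-e_{\ell+1}(f))>\theta$, and the increase is at least $2^\ell\theta^2/4$. In all cases it is at least $2^\ell(\theta^2/4-1)$, since the estimates lie in $[-2,2]$ and $\theta\le1/5$.

At an abort, $W\le M+2^{H-1}\le2^H$. For an integer $1\le w\le2^H$, let $E_w$ be the set of transcripts that abort with $W=w$. Summing the increments, the final potential satisfies
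\begin{equation}\label{eq:low}
\E[\mathbf 1_{E_w}\Phi]\ge\frac{w\theta^2}4\Pr(E_w)-2^HNe^{-\Lambda}.
\end{equation}

On $E_w$ we have $M_0<w$, and $M_\ell\le w/2^\ell$ for $\ell\ge1$. Thus $F_\ell\le k_\ell:=3w/2^\ell\le2^{H+1}$ for every layer. If $k_\ell<1$, then $h_\ell^\pi=0$ on $E_w$ and the layer contributes nothing. Otherwise Lemma~\ref{lem:transfer} applies, and $2^\ell\cdot2\rho_{k_\ell}^2=864\gamma^2\Lambda^2w$. Summing over the layers and using~\eqref{eq:par},
\begin{equation}\label{eq:up}
\E[\mathbf 1_{E_w}\Phi]\le\frac{w\theta^2}8\Pr(E_w)+2^{H+2}Me^{-\Lambda}.
\end{equation}
Since $4M\le N$, inequalities~\eqref{eq:low} and~\eqref{eq:up} give $\Pr(E_w)\le16\cdot2^HN\theta^{-2}e^{-\Lambda}$. Summing over $w$ yields
\[
\Pr(\text{abort})\le16\cdot4^HN\theta^{-2}e^{-\Lambda}.
\]

\subsection{Accuracy of the Reports}
Since $2^{H-1}>M$, a firing on link $H-1$ causes an abort. Until an abort, therefore, $h_H=0$ and $e_H$ is the ordinary mean on $S_H$.

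Consider a modified execution with the same samples and coins, in which tests on link $H-1$ are declared not to fire. It does not use $S_H$, so its inputs are independent of $S_H$. By Hoeffding's inequality, all of these inputs have means on $S_H$ within $\theta$ of their true means, except with probability $2Qe^{-m\theta^2/2}\le Ne^{-\Lambda}$. If the real execution does not abort, it coincides with the modified one.

Combining the three failure probabilities, the following holds except with probability $18\cdot4^HN\theta^{-2}e^{-\Lambda}=\beta$: the monitor does not abort, no test is faulty, and $|e_H(f)-\mu(f)|\le\theta$ for every input. Assume this event.

After a sweep with no firing, adjacent estimates differ by less than $3\theta$. Hence
\[
|e_1(f)-\mu(f)|+\theta\le3H\theta\le\tau/2.
\]
An output test $\Test(se_1(f)-a)$ therefore implies $s\mu(f)\ge a-\tau/2$ if it fires, and $s\mu(f)\le a+\tau/2$ if it does not. If neither of the first two output tests fires, then $|\mu(f)|\le3.5\tau$, which gives~\eqref{eq:silent}. Otherwise $|\mu(f)|\ge2.5\tau$, and the bisection keeps $\mu(f)$ within distance $\tau/2$ of $I$. The final interval has length $\tau$, so its midpoint satisfies~\eqref{eq:loud}.\hfill$\square$

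\section{Proof of Theorem~\ref{thm:main} and Related Results}
\subsection{Proof of Lemma~\ref{lem:snow}}\label{app:snow}
Let $C_p=\int_0^\infty(1-\cos u)u^{-1-p}\,du$, which is finite and positive. For $t>0$,
\[
t^p=\frac1{C_p}\int_0^\infty(1-\cos zt)\,z^{-1-p}\,dz.
\]
Let $1\le t\le2\Delta$. The integral over $(0,a)$ is at most $t^p(2\Delta a)^{2-p}/(4-2p)$, and the integral over $(b,\infty)$ is at most $2t^pb^{-p}/p$. We can therefore choose $a<b$, with $\ln(b/a)=\mathcal O(\ln(\Delta/\varepsilon_0))$, so that the two tails together are at most $C_p\varepsilon_0t^p/2$.

For $\zeta\in(0,1]$, let $a_j=a(1+\zeta)^j$, and let $k$ be the least index with $a_k\ge b$. Then $k=\mathcal O(\zeta^{-1}\ln(\Delta/\varepsilon_0))$. For $0\le j<k$, put $w_j=\int_{a_j}^{a_{j+1}}z^{-1-p}dz$, and draw $z_j\in[a_j,a_{j+1}]$ independently with density $z^{-1-p}/w_j$. Define
\[
\psi(s)=\Big(\sqrt{w_j/(2C_p)}\,(\cos z_js,\ \sin z_js)\Big)_{0\le j<k}\in\R^{2k}.
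\]
Then
\[
\|\psi(s+t)-\psi(s)\|_2^2=\sum_j\frac{w_j}{C_p}(1-\cos z_jt).
\]
This sum does not depend on $s$, and its expectation lies in $[(1-\varepsilon_0/2)t^p,t^p]$.

Write $u=a_jt$. We have $w_j\le\zeta t^pu^{-p}$, and the cosine varies by at most $2\min\{1,\zeta u,\zeta u^2\}$ on $[u,(1+\zeta)u]$. Moreover,
\[
u^{-p}\min\{1,\zeta u,\zeta u^2\}\le\zeta^\nu.
\]
For $u\le1$ this follows from the third term of the minimum. For $u>1$ it follows from $\min\{1,\zeta u\}\le(\zeta u)^\nu$ and $\nu\le p$. Each summand thus ranges over an interval of length at most $2t^p\zeta^{1+\nu}/C_p$. By Hoeffding's inequality, the sum deviates from its mean by more than $\varepsilon_0t^p/2$ with probability at most
\[
2\exp\Big(-\frac{c\,\varepsilon_0^2}{\zeta^{1+2\nu}\ln(\Delta/\varepsilon_0)}\Big),
\]
where $c>0$ depends only on $p$. A choice with $1/\zeta=\tO(\varepsilon_0^{-2/(1+2\nu)})$ makes this at most $\delta/(6\Delta)$. Take a union bound over $t\in\{1,\dots,2\Delta\}$, and let $\Psi$ apply $\psi$ to each of the $d$ coordinates. Summing over coordinates proves the lemma with $d'=2kd$.\hfill$\square$

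\subsection{Proof of Lemma~\ref{lem:flat}}\label{app:flat}
We use the following consequence of the restricted isometry theorem for bounded orthonormal systems~\cite[Theorem~12.32]{fr}. Let $D\ge4$ be a power of two, and let $B$ consist of $r$ independent uniform rows of the $D\times D$ Hadamard matrix with entries $\pm1$. There is an absolute constant $C$ such that, if
\[
Cs\big(\ln^4D+\ln(1/\delta_0)\big)\le r\le D,
\]
then with probability at least $1-\delta_0$, every $s$-sparse $z$ satisfies $\|Bz\|_2^2\le2r\|z\|_2^2$. We may assume $C\ge8$.

Put $\Gamma=\lceil C(\ln^4D+\ln(6/\delta))\rceil$, where $D\ge4$ is the least power of two with $D\ge2d'\Gamma/\eta$. Let $K=\sqrt{2\Gamma}$. Apply the statement above with $s=d'$, $r=d'\Gamma$, and $\delta_0=\delta/6$.

While fewer than $d'$ distinct rows have appeared, each new draw is distinct from them with probability at least $1/2$. Since $d'\le r/4$, the matrix $B$ has at least $d'$ distinct rows except with probability $e^{-r/8}\le\delta/6$. Let $B_0$ consist of $d'$ distinct rows of $B$, and define $U=B_0^\top$. The fast Hadamard transform computes $Uv$ in time $\mathcal O(D\log D)$. Orthogonality of the rows gives $\|Uv\|_2^2=D\|v\|_2^2$.

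For any set $J$ of at most $d'$ columns, the corresponding submatrix of $B_0$ has squared operator norm at most $2r=K^2d'$. Hence
\[
\sum_{i\in J}(Uv)_i^2\le K^2d'\|v\|_2^2\qquad\text{for all }v.
\]
It follows that fewer than $d'$ coordinates of $Uv$ exceed $K\|v\|_2$ in magnitude. Taking $J$ to be these coordinates and using $K^2d'\le\eta D$ proves~\eqref{eq:flat}.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:tracker}}\label{app:tracker}
Fix one monitor. The copies, as functions on all of $\Omega$, are determined by $X$, the queries, and the reports. The monitor's sample determines only where their values are stored. The user and all other monitors together therefore form an analyst for this monitor.

A tracker creates at most $\sum_{j<L}2^j<2Q$ monitors. By Theorem~\ref{thm:monitor} and a union bound, with probability at least $1-\delta'$ none of them aborts and every report satisfies~\eqref{eq:silent} or~\eqref{eq:loud}. Assume this event.

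An instance of $\mathcal M_j$ serves at most $2^{L-j}$ consecutive queries. After the start of this period, $Z_j$ is never reset, and $Z_{j+1}$ is reset only at the midpoint. In each half, Lemma~\ref{lem:descent} shows that $G_j\in[0,1]$ is nonincreasing and drops by at least $3\tau^2$ with every nonzero report. After any completed query, the monitor has thus made at most $2/(3\tau^2)<\tau^{-2}$ nonzero reports. By induction on the queries, no monitor retires.

When the reports are computed, $Z_0=X$ and $Z_L=0$. Hence
\[
\sum_{j=0}^{L-1}\mu(f_j)=\mu\big((Z_0-Z_L)Y\big)=\mu(XY).
\]
Each report has error at most $4\tau$. The initial rounding changes $\mu(XY)$ by at most $\tau$. The total error is at most $(4L+1)\tau\le\alpha$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
A tracker draws its randomness after its point has been chosen. By Assumption~\ref{as:user}, the rest of the system depends on that randomness only through the tracker's outputs. Lemma~\ref{lem:tracker} therefore applies to every tracker. With probability at least $1-\delta$, its conclusion holds for all of them, together with the conclusions of Lemmas~\ref{lem:snow} and~\ref{lem:flat}. The latter two are uniform over all inputs and are unaffected by adaptivity. Assume this event.

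Fix a point $x$ and a query $q$, and let $v=\Psi(x)-\Psi(q)$. By Assumption~\ref{as:grid}, either $x=q$ or $1/2\le\|v\|_2^2\le8d\Delta^2$. In particular, $\|v\|_2\le R_{\max}$. At any visited scale with $\|v\|_2\le R$, Lemma~\ref{lem:corr} and the choice of $\alpha$ give
\[
\big|V_R-\|v\|_2^2\big|\le10\eta R^2=\varepsilon_0R^2/16.
\]
If $V_R<R^2/8$, then $\|v\|_2^2<R^2/4$, so the condition $\|v\|_2\le R$ also holds at the next scale. If this happens at every scale, then $\|v\|_2<1/4$. In that case $x=q$, and the answer $0$ is correct.

If instead $V_R\ge R^2/8$, then $\|v\|_2^2\ge R^2/16$, and so $|V_R-\|v\|_2^2|\le\varepsilon_0\|v\|_2^2$. Together with Lemma~\ref{lem:snow}, this yields
\[
(1-\varepsilon_0)^{2/p}\le\frac{V_R^{1/p}}{\|x-q\|_p}\le(1+\varepsilon_0)^{2/p}.
\]
Since $\varepsilon_0=p\varepsilon/8$ and $2/p\ge1$, the left side is at least $1-\varepsilon/4$ and the right side is at most $e^{\varepsilon/4}\le1+\varepsilon$. This proves~\eqref{eq:goal}.

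For the costs, Lemmas~\ref{lem:snow} and~\ref{lem:flat} give $D=\tO(d\varepsilon^{-\kappa_p})$. Each insertion or query computes one encoding in time $\tO(D)$. Any value of $X_R$ or $Y_R$ is then available in constant time. Each point has $\mathcal O(\log(2d\Delta))$ trackers, with $1/\alpha=\tO(1/\varepsilon)$. The three bounds follow from the accounting in Section~\ref{sec:alg}.\hfill$\square$

\subsection{Proofs of Corollary~\ref{cor:ip} and Proposition~\ref{prop:lower}}\label{app:rest}
For the corollary, zero vectors are handled directly. Normalize all other points and queries, take $p=2$, and use the single scale $R=2$. Lemmas~\ref{lem:flat}, \ref{lem:corr}, and~\ref{lem:tracker} do not require integer coordinates. They show that $V_2$ is within $40\eta$ of the squared distance between the two unit vectors. Thus $1-V_2/2$ is within $20\eta=\varepsilon/32$ of their inner product. Multiply it by $\|q\|_2$ and by a stored approximation of $\|x_i\|_2$ with relative error $\varepsilon/4$.

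For the proposition, draw the points independently and uniformly from $\{\pm1\}^k$, and query the $k$ rows of a $k\times k$ Hadamard matrix. Pad all vectors with zeros. For these vectors,
\[
\|x-q\|_p^p=2^{p-1}\big(k-\langle x,q\rangle\big).
\]
An answer satisfying~\eqref{eq:goal} gives the left side to relative error $3\varepsilon$, and hence gives $\langle x,q\rangle$ to additive error $6\varepsilon k$. Inverting the Hadamard matrix produces $\widehat x$ with $\|\widehat x-x\|_2^2\le36\varepsilon^2k^2\le k/10$. The signs of $\widehat x$ are therefore wrong in at most $k/10$ coordinates.

Fix the structure's coins so that it succeeds on at least two thirds of the $2^{nk}$ datasets. Each such dataset lies within Hamming distance $nk/10$ of a string determined by the state after the insertions. A Hamming ball of this radius has at most $2^{0.47nk}$ elements. If the state has $b$ bits, then $2^{b+0.47nk}\ge\frac23\,2^{nk}$, so $b\ge nk/2-1$.\hfill$\square$

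\begin{thebibliography}{99}
\bibitem{jl} W. B. Johnson and J. Lindenstrauss, ``Extensions of Lipschitz mappings into a Hilbert space,'' \emph{Contemp. Math.}, vol.~26, 1984.
\bibitem{indyk} P. Indyk, ``Stable distributions, pseudorandom generators, embeddings, and data stream computation,'' \emph{J. ACM}, vol.~53, no.~3, 2006.
\bibitem{hw} M. Hardt and D. P. Woodruff, ``How robust are linear sketches to adaptive inputs?'' in \emph{Proc. STOC}, 2013.
\bibitem{cn20} Y. Cherapanamjeri and J. Nelson, ``On adaptive distance estimation,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{cswzzz} Y. Cherapanamjeri, S. Silwal, D. P. Woodruff, F. Zhang, Q. Zhang, and S. Zhou, ``Robust algorithms on adaptive inputs from bounded adversaries,'' in \emph{Proc. ICLR}, 2023.
\bibitem{glwyz} E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu, and S. Zhou, ``Adversarial robustness on insertion-deletion streams,'' arXiv:2602.20854, 2026.
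\bibitem{cn22} Y. Cherapanamjeri and J. Nelson, ``Uniform approximations for randomized Hadamard transforms with applications,'' in \emph{Proc. STOC}, 2022.
\bibitem{hkmms} A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias, and U. Stemmer, ``Adversarially robust streaming algorithms via differential privacy,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{cnss} E. Cohen, J. Nelson, T. Sarl\'os, and U. Stemmer, ``Tricking the hashing trick: A tight lower bound on the robustness of CountSketch to adaptive inputs,'' in \emph{Proc. AAAI}, 2023.
\bibitem{iw} P. Indyk and T. Wagner, ``Approximate nearest neighbors in limited space,'' in \emph{Proc. COLT}, 2018.
\bibitem{hr} M. Hardt and G. N. Rothblum, ``A multiplicative weights mechanism for privacy-preserving data analysis,'' in \emph{Proc. FOCS}, 2010.
\bibitem{ttv} L. Trevisan, M. Tulsiani, and S. Vadhan, ``Regularity, boosting, and efficiently simulating every high-entropy distribution,'' in \emph{Proc. CCC}, 2009.
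\bibitem{bs} J. L. Bentley and J. B. Saxe, ``Decomposable searching problems I: Static-to-dynamic transformation,'' \emph{J. Algorithms}, vol.~1, no.~4, 1980.
\bibitem{dfhprr} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, ``Generalization in adaptive data analysis and holdout reuse,'' in \emph{Proc. NeurIPS}, 2015.
\bibitem{bnsssu} R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman, ``Algorithmic stability for adaptive data analysis,'' in \emph{Proc. STOC}, 2016.
\bibitem{nsssu} K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman, ``The limits of post-selection generalization,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{gllmwyz} E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, and S. Zhou, ``Adaptive data analysis and adversarial robustness on insertion-deletion streams,'' arXiv:2611.08699, 2026.
\bibitem{vns} J. von Neumann and I. J. Schoenberg, ``Fourier integrals and metric geometry,'' \emph{Trans. Amer. Math. Soc.}, vol.~50, 1941.
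\bibitem{rr} A. Rahimi and B. Recht, ``Random features for large-scale kernel machines,'' in \emph{Proc. NeurIPS}, 2007.
\bibitem{tal} M. Talagrand, ``Approximating a helix in finitely many dimensions,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~28, no.~3, 1992.
\bibitem{lv} Y. Lyubarskii and R. Vershynin, ``Uncertainty principles and vector quantization,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~7, 2010.
\bibitem{dy} C. Dwork and S. Yekhanin, ``New efficient attacks on statistical disclosure control mechanisms,'' in \emph{Proc. CRYPTO}, 2008.
\bibitem{cl} E. Cohen and X. Lyu, ``The target-charging technique for privacy analysis across interactive computations,'' in \emph{Proc. NeurIPS}, 2023.
\bibitem{fr} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\end{thebibliography}
\end{document}
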